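# Blind radii for degree-Čech complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which radii some degree threshold makes the degree-Čech complex recover a sampled manifold, in the sense that the nearest-point projection induces an isomorphism in homology. The sample consists of $n$ points drawn from a continuous positive density $f$ on a smooth closed $m$-manifold in the $d$-dimensional unit cube, and of $N$ uniform outliers, where $N\to\infty$ and $N=O(n)$. Our statements hold with high probability, for radii that tend to zero. If $\max f/\min f<(4/3)^{m/2}$, every radius above a constant multiple of the coverage scale admits a successful threshold. If the ratio is larger, there is a band of radii, from order $N^{-2/(2d-m)}$ up to an explicit multiple of $(\log N/N)^{1/d}$, in which no threshold succeeds. Both ends of the band are sharp, the lower one in order of magnitude. Well above the coverage scale, persistence from radius $r$ to $\frac54r$ repairs the failure, and no smaller factor does so for all densities.

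## 1 Introduction

*Topological inference* seeks conditions under which a finite sample reveals the topology of the space it was drawn from. In the model result of Niyogi, Smale, and Weinberger [14], the union of balls around a dense sample of a manifold deformation retracts onto that manifold. This holds for a whole interval of radii, limited from below by the gaps in the sample and from above by the reach.

One distant outlier is enough to spoil such a statement. The *degree-Čech bifiltration* [6, 13] therefore keeps only the points with at least $k$ neighbors within distance $2r$, and forms their Čech complex at radius $r$. Counting neighbors within distance $2cr$ instead gives the *$c$-degree-Čech* or *core* bifiltration [5].

Kerber and Razanaparany [10] recently proved inference theorems for these complexes, for a uniform sample of a manifold mixed with uniform noise. They choose $k$ so that all points on the manifold survive and no outlier survives at distance $r$ or more from it. For $c<\frac12$ this is comparatively easy, because such an outlier has no neighbors on the manifold. The standard case $c=1$ needs a second, more delicate argument.

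We ask whether the border $c=\frac12$ belongs to the proof or to the complexes. What happens when distant outliers do survive, and can it be impossible to avoid them?

**Contribution.** We show that the border belongs to the complexes, and that it appears once the sampling density is allowed to vary. All our results are asymptotic, with radii tending to zero and at most linearly many outliers.

For $c\le\frac12$, every radius above a constant multiple of the coverage scale admits a successful $k$. For $c>\frac12$, this stays true if the ratio of the largest to the smallest density is below
$$\rho_c=\Big(1-\frac1{4c^2}\Big)^{-m/2},$$
where $m$ is the dimension of the manifold. If the ratio is above $\rho_c$, the bifiltration has a band of *blind radii* at which every $k$ fails, and we locate both of its ends (Theorem 2). The result rests on a criterion that decides, apart from boundary cases, which inclusions between comparable parameters recover the manifold (Theorem 1).

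For ratios above $\rho_c$, this has three consequences.

- The successful radii need not form an interval, and adding outliers can turn failure into success.
- For surfaces in $\mathbb R^3$, with $c=1$ and a fixed positive fraction of outliers, the smallest successful radius has order $(\log n/n)^{1/3}$. Below the critical ratio $\frac43$, it has order $(\log n/n)^{1/2}$ (Theorem 12).
- Well inside the band, and well above the coverage scale, recovery requires persistence over an explicit ratio of radii, which is always less than $\frac54$ (Theorem 13).

**Related work.** The closest results are those of [10] and of Balakrishnan et al. [3], who analyzed cleaning by degree under clutter noise. For the cleaned complex, both give sufficient conditions only. Blumberg and Lesnick [6] and Blaser et al. [5] prove interleavings, which do not decide the homology at a given parameter. Rolle [15] computes the degree-Rips complexes of a limiting measure, whereas our obstructions come from the discreteness of the noise. Kloke and Carlsson [12] report experiments in which density thresholding fails.

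We borrow two ideas from the theory of random complexes. Kahle [9] showed that the homology of a random Čech complex first appears through small isolated configurations and vanishes near coverage. De Kergorlay, Tillmann, and Vipond [11] showed that on a manifold with boundary, the last spurious cycles sit at the boundary. Both mechanisms occur here, inside a thin tube that the degree threshold cuts out of the noise. Cycles of unfiltered noise are studied in [1, 7]. For uniform noise, their ratio of death to birth is unbounded [7].

## 2 Overview of our approach

**The point sample.** Let $M\subset(0,1)^d$ be a smooth compact manifold without boundary, of dimension $1\le m<d$ and reach $\tau$. Let $f$ be a continuous positive probability density on $M$, with extreme values $f_{\min}$ and $f_{\max}$. The sample $P$ consists of a set $I$ of $n$ *inliers* drawn from $f$ and a set $O$ of $N$ *outliers* drawn uniformly from $[0,1]^d$, all independently. We assume $N=O(n)$ throughout. "With high probability" means with probability tending to $1$ as $n\to\infty$.

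**Degree-Čech complexes.** Fix $c\in(0,1]$. Balls are closed, $X^r$ is the union of the $r$-balls around $X$, and $v_j$ is the volume of the unit $j$-ball. The *neighbors* of $x$ at radius $r$ are the points of $P\cap B(x,2cr)$. Let $U_{k,r}$ be the union of the $r$-balls around the sample points with at least $k$ neighbors. We call these points the *centers* of $U_{k,r}$. The $c$-degree-Čech complex is the nerve of these balls. By the functorial Nerve Theorem [4], we may work with $U_{k,r}$ in its place, also for the inclusions $U_{k,r}\subseteq U_{k',r'}$ with $k\ge k'$ and $r\le r'$.

**Recovery.** Fix any $\sigma\in(0,\tau)$ and let $\operatorname{pr}:M^\sigma\to M$ be the nearest-point projection. Homology has coefficients in $\mathbb Z/2$.

An inclusion $U\subseteq U'$ *recovers* $M$ if $U'\subseteq M^\sigma$ and $\operatorname{pr}_*$ maps the image of $H_*(U)\to H_*(U')$ isomorphically onto $H_*(M)$. If $U=U'$, we say that $U$ recovers $M$. This definition excludes accidents, such as an arc with one spurious loop standing in for a circle.

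We say that $U$ *retracts* if $U\subseteq M^\sigma$ and $U$ deformation retracts onto $M$. In that case, every inclusion $U\subseteq U'$ with $U'\subseteq M^\sigma$ recovers $M$.

**Our approach for given parameters.** With a radius $r$ we associate
$$a=nr^m,\qquad b=Nr^d,\qquad L=\log(1/r),\qquad K=v_m(2c)^ma .$$
Split $x\in\mathbb R^d$ as $x^\top+x^\perp$, where $x^\top$ keeps the first $m$ coordinates. We call $|x^\perp|$ the *height* of $x$ and set
$$T_s=\{x:|x^\perp|\le s\},\qquad W(t,\ell,s)=\operatorname{Vol}\big(B(te_d,\ell)\cap T_s\big),\qquad V(s)=W(s,1,s).$$
The function $W$ is continuous. It is non-increasing in $t\ge0$, since each slice with fixed $x^\top$ is an intersection of two balls whose midpoints are $t$ apart. The function $V$ is non-decreasing, since the sets $T_s-se_d$ are nested.

For a triple $\theta=(\kappa,\kappa',\lambda)$ with $0\le\kappa'\le\kappa$ and $\lambda\ge1$, put $g=\sqrt{\lambda^2-1}$. For $p\in M$ with $f(p)>\kappa$, put
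$$h_p=2c\sqrt{1-\Big(\frac{\kappa}{f(p)}\Big)^{2/m}},\qquad h'_p=2c\sqrt{\lambda^2-\Big(\frac{\kappa'}{f(p)}\Big)^{2/m}},$$
$$t_p=h_p-g,\qquad W_p=W(t_p,\lambda,h'_p).$$

We explain these quantities informally for $\lambda=1$ and $\kappa'=\kappa$, where $t_p=h_p$ and $W_p=V(h_p)$. If $k\approx\kappa K$, the outliers that survive near $p$ are those within distance about $h_pr$ of $M$. They are harmless if $h_p<1$. If $h_p>1$, there are three regimes.

- If $b^2\ll r^m$, they are isolated, and each adds only a bump to the union of balls.
- If $b$ is larger, two of them can form an arch over $M$, and more can enclose a cavity.
- If $bV(h_p)$ exceeds $mL$, their balls fill the tube and the defects disappear.

**Theorem 1.** *Fix $0<\kappa'\le\kappa$ and $\lambda\ge1$. Let $r$ and $k\ge k'$ depend on $n$ so that*
$$r\to0,\quad a/L\to\infty,\quad b/L\to\beta\in[0,\infty],\quad k/K\to\kappa,\quad k'/K\to\kappa'.$$
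*With high probability, the inclusion $U_{k,r}\subseteq U_{k',\lambda r}$ behaves as follows.*

1. *If $\kappa>f_{\min}$, it does not recover $M$.*
2. *Let $\kappa<f_{\min}$. Suppose that $b^2/r^m\to0$, or that every $p\in M$ satisfies $t_p<\lambda$ or $\beta W_p>m$. Then it recovers $M$. If also $\lambda=1$ and $k=k'$, then $U_{k,r}$ retracts.*
3. *Let $\kappa<f_{\min}$. Suppose that $b^2/r^m\to\infty$ and that some $p\in M$ satisfies $t_p>\lambda$ and $\beta W_p<m$. Then it does not recover $M$. Moreover, the rank of the induced map in homology tends to infinity in probability.*

**Extension to all parameters at once.** The sparsest part of $M$ forces $\kappa\le f_{\min}$. If $f$ varies enough, this leaves $h_p>1$ over the densest part, and no choice of $k$ helps.

Call a radius $r$ *good* if $U_{k,r}$ retracts for some $k$, and *blind* if $U_{k,r}$ recovers $M$ for no $k\ge1$. Let $\rho=f_{\max}/f_{\min}$. Let $\rho_c$ be as in the introduction for $c>\frac12$, and $\rho_c=\infty$ for $c\le\frac12$. Set
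$$r_0=\Big(\frac{\log n}{n}\Big)^{1/m},\qquad r_-=N^{-2/(2d-m)},\qquad r_+=\Big(\frac{m\log N}{d\,V(2c)\,N}\Big)^{1/d}.$$

**Theorem 2.** *Let $N\to\infty$ with $N=O(n)$, and fix $\varepsilon\in(0,1)$. There is a constant $A$ such that for every sequence $\omega\to\infty$, the following holds with high probability, simultaneously for all $r$.*

1. *Every $r\le r_0/A$ is blind.*
2. *If $\rho<\rho_c$, every $r\in[Ar_0,1/\omega]$ is good.*
3. *If $\rho>\rho_c$, every $r\in[\omega r_-,(1-\varepsilon)r_+]$ is blind, and every $r\in[Ar_0,1/\omega]$ outside $[r_-/\omega,(1+\varepsilon)r_+]$ is good.*

If $N=\Theta(n)$ and $2d>3m$, then $r_0\ll r_-$, so there are good radii on both sides of the band.

One can also fix a sequence $r\to0$ with $r\gg(\log n/n)^{1/d}$ and vary the noise. For $\rho>\rho_c$, this radius is good if $N\ll r^{m/2-d}$, blind if $r^{m/2-d}\ll N\ll r^{-d}L$, and good again if $N\gg r^{-d}L$.

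**Differences to Kerber and Razanaparany [10].** Their theorems give explicit sample sizes, for uniform $f$ and radii proportional to $\tau$. Ours are asymptotic and do not imply theirs. In exchange, we obtain matching necessary conditions, treat non-uniform densities and every fixed outlier fraction, and reach the coverage scale. The main change of method is that we analyze the surviving distant outliers instead of excluding them.

**Outline of the rest of the paper.** Section 3 collects the geometric tools and identifies the surviving points. Sections 4 and 5 prove the two theorems and derive special cases. Three auxiliary proofs are in the appendices.

## 3 Topological inference

**Retraction along normals.** The first lemma is a local and persistent form of the retraction argument of Niyogi et al. [14] and Attali et al. [2].

**Lemma 3.** *Let $M\subseteq U\subseteq U'\subseteq M^\sigma$, where $U=X^r$ and $U'=(X')^{r'}$ for finite sets $X\subseteq X'$ and radii $r\le r'$. Suppose that for each $p\in M$ there is an $s$ with the following properties.*

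1. *Every $x\in X$ for which $B(x,r)$ meets $\operatorname{pr}^{-1}(p)$ is within distance $s$ of the affine tangent space at $p$.*
2. *Every $z\in\operatorname{pr}^{-1}(p)$ with $|z-p|\le s-\sqrt{r'^2-r^2}$ lies in $U'$.*

*Then $U\subseteq U'$ recovers $M$. If $U=U'$, then $U$ retracts.*

*Proof.* We show that $U'$ contains the segment from any $y\in U$ to $p=\operatorname{pr}(y)$. Take $p$ as the origin, write $y=u\nu$ with a unit normal $\nu$ and $u\geq0$, and choose $x\in X$ with $|x-y|\le r$. Then $u_0=\langle x,\nu\rangle\le s$.

Let $0\le u'\le u$. If $u'\ge u_0$, then $|x-u'\nu|\le|x-y|\le r$. If $s-\sqrt{r'^2-r^2}\le u'<u_0$, then
$$|x-u'\nu|^2\le r^2+(u_0-u')^2\le r'^2 .$$
The remaining values of $u'$ are covered by property 2.

Hence the inclusion $U\subseteq U'$ is homotopic, relative to $M$, to $\operatorname{pr}$ followed by $M\subseteq U'$. Its image in homology is therefore the image of $H_*(M)$, which $\operatorname{pr}_*$ maps isomorphically onto $H_*(M)$. If $U=U'$, the homotopy is a deformation retraction. ∎

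The second lemma, proved in Appendix B, will show that an isolated outlier is harmless.

**Lemma 4.** *Let $0<\alpha<1$ and $0<\epsilon\le(\alpha/14)^2$. Let $Y\subset T_\epsilon$ be finite with $T_0\cap B(0,1)\subseteq Y^\epsilon$. If $x^\top=0$ and $|x|\le2-2\alpha$, then $B(x,1)\cap Y^1$ is star-shaped with respect to $x/2$.*

**Counting neighbors.** Fix a triple $\theta$ and put $R=10\lambda$. The *chart at $p\in M$* is a Cartesian coordinate system with origin $p$ and unit length $r$ in which the tangent space is $T_0$. As $r\to0$, the manifold converges to $T_0$ in the $C^1$ sense on bounded parts of the chart, uniformly in $p$. So, uniformly for bounded $x$ and $u$ in the chart,
$$\operatorname{dist}(x,M)=|x^\perp|+o(1),\qquad \mathbb E\,|I\cap B(x,u)|=a\big(F_p(x,u)+o(1)\big),\tag{1}$$
where $F_p(x,u)=f(p)\,v_m\,(u^2-|x^\perp|^2)_+^{m/2}$.

Given $\eta>0$, call $p$ *regular* if, in its chart, $|I\cap B(x,u)|$ differs from $aF_p(x,u)$ by at most $\eta a$ whenever $|x|\le R$ and $u\le R$. Regularity depends only on the inliers. Call $O$ *light* if every ball of radius $Rr$ contains at most $\eta a$ outliers.

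An event is *likely* if it has probability $1-O(r^\gamma)$ for some $\gamma>0$. The exponent and all implied constants may depend on the fixed data and on the bound for $N/n$, but not otherwise on $n$, $N$ or $r$. When proving such a bound, we may assume that $r$ is small. Appendix A proves the following.

**Lemma 5.** *Fix $\eta,a_0>0$. If $a\ge a_0L$, then $O$ is likely light, and each given $p$ is likely regular, uniformly in $p$. There is a constant $a_1$ such that for $a\ge a_1L$ it is likely that all points of $M$ are regular.*

For Theorem 2, our statements must tolerate small changes of the parameters. Consider an inclusion
$$U=U_{k,\ell r}\subseteq U'=U_{k',\ell'r},\qquad k\ge k',\quad 1\le\ell\le\ell'.$$
We call it *$\delta$-close* to $\theta$ if $(k/K,k'/K,\ell,\ell')$ differs from $(\kappa,\kappa',1,\lambda)$ by at most $\delta$ in each coordinate. The quantities $a,b,K,L$ and the charts always refer to $r$.

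**Lemma 6.** *Fix $\theta$ and $\epsilon>0$, and let $\delta,\eta$ be sufficiently small. Let $O$ be light, let $U\subseteq U'$ be $\delta$-close to $\theta$, and let $p$ be regular with $f(p)>\kappa$. In the chart at $p$:*

1. *Every point of $T_0\cap B(0,R)$ is within $\epsilon$ of an inlier.*
2. *A sample point in $B(0,R)$ is a center of $U$ if its height is at most $h_p-\epsilon$, and a center of $U'$ if its height is at most $h'_p-\epsilon$.*
3. *If $\kappa'>0$, the centers of $U$ and $U'$ in $B(0,R)$ have heights at most $h_p+\epsilon$ and $h'_p+\epsilon$, respectively.*

*Moreover, if $\kappa'>0$, every center has an inlier neighbor, so $U\subseteq M^{3\ell r}$ and $U'\subseteq M^{3\ell'r}$.*

*Proof.* Item 1 holds once $\eta<f_{\min}v_m\epsilon^m$. The last claim holds once $\eta a<k'$.

Let $x\in P\cap B(0,R)$ have $D$ neighbors at radius $\ell r$. By regularity and lightness,
$$\Big(\frac{D}{Kf(p)}\Big)^{2/m}=\Big(\ell^2-\frac{|x^\perp|^2}{4c^2}\Big)_++\text{error},\tag{2}$$
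where the error tends to $0$ with $\eta$, uniformly.

Put $q=(\kappa/f(p))^{2/m}$. The quantity $(1-|x^\perp|^2/4c^2)_+$ is at least $q+\epsilon^2/4$ if $|x^\perp|\le h_p-\epsilon$. It is at most $(q-\epsilon^2/4)_+$ if $|x^\perp|\ge h_p+\epsilon$. For $\kappa>0$, the latter bound is below $q$ by a margin independent of $p$. These margins absorb the errors caused by $\eta$ and $\delta$, giving $D\ge k$ and $D<k$, respectively. The argument for $U'$ is the same, with $\lambda^2$ in place of $1$. ∎

If $\operatorname{pr}(U)$ misses a point $p$, no inclusion $U\subseteq U'$ recovers $M$, because $H_m(M\setminus\{p\})\to H_m(M)$ is not surjective. This rules out large thresholds.

**Lemma 7.** *Fix $\kappa>f_{\min}$ and $a_0>0$. There is a $\delta>0$ such that for $a\ge a_0L$ the following is likely: $\operatorname{pr}(U_{k,\ell r})\ne M$ for all $k\ge\kappa K$ and $\ell\in[1,1+\delta]$.*

*Proof.* Choose $p$ with $f(p)=f_{\min}$ and $\delta<1$ with $(1+\delta)^2<(\kappa/f_{\min})^{2/m}$. Take $\eta$ small. By Lemma 5, it is likely that $O$ is light and $p$ is regular. By lightness, $U_{k,\ell r}\subseteq M^{3\ell r}$. So a center whose ball meets $\operatorname{pr}^{-1}(p)$ lies in $B(0,R)$ in the chart at $p$. By (2), there is no center in $B(0,R)$. ∎

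## 4 Proof of Theorem 1

We begin with the two situations in which recovery succeeds. In the first, the tube of surviving outliers is everywhere either thin or filled.

**Lemma 8.** *Let $0<\kappa'\le\kappa<f_{\min}$ and $\beta\in[0,\infty)$. Suppose that every $p$ satisfies $t_p<\lambda$ or $\beta W_p>m$. There are $\delta,a_1>0$ such that for $a\ge a_1L$ and $b\ge\beta L$ the following is likely: every $\delta$-close inclusion $U\subseteq U'$ recovers $M$, and $U$ retracts if $U=U'$.*

*Proof.* By continuity and compactness, there is a small $\epsilon\in(0,\min_ph_p)$ such that every $p$ satisfies
$$t_p<\lambda-3\epsilon\qquad\text{or}\qquad\beta\,W(t_p+\epsilon,\lambda-2\epsilon,h'_p-2\epsilon)>m+\epsilon.\tag{3}$$
Apply Lemma 6 with $\epsilon/2$. Take $\delta\le\epsilon$ so small that also $\sqrt{\ell'^2-\ell^2}\ge g-\epsilon/2$. By Lemma 5, we may assume that $O$ is light and all points are regular. Then all inliers are centers of $U$, and $M\subseteq U\subseteq U'\subseteq M^\sigma$.

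In the chart at $p$, a center of $U$ whose ball meets $\operatorname{pr}^{-1}(p)$ has norm at most $4\ell\le R$. So property 1 of Lemma 3 holds with $s=h_p+\epsilon/2$. For property 2, it suffices to show that $U'$ contains every $z$ with $z^\top=0$ and $|z|\le t_p+\epsilon$.

In the first case of (3), $z$ is within $\lambda-\epsilon\le\ell'$ of an inlier.

For the second case, fix one grid of cubes of diameter $\epsilon r$ in the ambient space. Let $G(p,z)$ be the union of the cubes that meet the set $B(z,\lambda-2\epsilon)\cap T_{h'_p-2\epsilon}$ of the chart at $p$. By (3) and the monotonicity of $W$, its volume in the chart exceeds $(m+\epsilon)/\beta$. Hence it is free of outliers with probability at most
$$e^{-b(m+\epsilon)/\beta}\le r^{m+\epsilon}.$$
Each $G(p,z)$ is a union of grid cubes within distance $O(r)$ of a point of $M$, so only $O(r^{-m})$ different sets occur. It is therefore likely that all of them contain an outlier. An outlier in $G(p,z)$ lies in $B(z,\lambda-\epsilon)\cap T_{h'_p-\epsilon}$. It is thus a center of $U'$, and its ball contains $z$. ∎

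In the second situation, the surviving outliers are isolated.

**Lemma 9.** *Let $0<\kappa'\le\kappa<f_{\min}$. There are $\delta,a_1,\gamma>0$ such that for $a\ge a_1L$, with probability $1-O(r^\gamma+b^2/r^m)$, every $\delta$-close inclusion $U\subseteq U'$ recovers $M$ and $U$ retracts.*

*Proof.* Since $\kappa>0$, we have $\max_ph_p<2$. Choose $\alpha$ and $\epsilon$ as in Lemma 4 with $\max_ph_p+\epsilon\le2-2\alpha$ and $\epsilon<\min_ph_p$. Take $\delta<\frac12$ small. By Lemma 5, we may assume that Lemma 6 applies at every $p$. Then all inliers are centers and $U'\subseteq M^\sigma$. By (1) and Lemma 3 with $s=\epsilon r$, the set $I^{\ell r}$ retracts.

The expected number of pairs of outliers in $M^{3r}$ at distance at most $3r$ is
$$O(N^2r^{d-m}r^d)=O(b^2/r^m).$$
If there is no such pair, the balls around the outlier centers of $U$ are pairwise disjoint.

Let $x$ be an outlier center. Apply Lemma 4 in the chart at $\operatorname{pr}(x)$, shrunk by the factor $\ell$, with $Y$ the inliers of $B(0,R)$. It shows that $B(x,\ell r)\cap I^{\ell r}$ is contractible. The ball and this subset form a semialgebraic, hence triangulable, pair of contractible sets. So the ball strongly deformation retracts onto the subset. Doing this for all $x$ deforms $U$ onto $I^{\ell r}$. ∎

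For the converse, we look for prescribed configurations of outliers. Fix a non-empty open subset of $M$. Choose in it $S=\Theta(r^{-m})$ points, called *sites*, at pairwise distances greater than $2Rr$.

A *pattern* consists of a partition of $B(0,R)$ into finitely many measurable cells $D_i$, independent of $r$, together with integers $0\le j_i=O(L)$. A site *shows* the pattern if, in its chart, each $D_i$ contains exactly $j_i$ outliers. We write $|D_i|$ for the volume. Appendix A proves the following by a second moment argument.

**Lemma 10.** *Let $r^{m/2}\le b=O(L)$, fix $j\in\mathbb N$, and put*
$$\mu=S\prod_ie^{-b|D_i|}\frac{(b|D_i|)^{j_i}}{j_i!}.$$
*With probability $1-O(1/\mu+r^dL)$, at least $j$ sites show the pattern.*

The next lemma allows $\kappa'=0$ and $\kappa=0$, because Theorem 2 must also exclude very small thresholds.

**Lemma 11.** *Fix $\theta$, numbers $a_0,\beta>0$ and $j\in\mathbb N$. Suppose that some $p_0\in M$ satisfies $f(p_0)>\kappa$, $t_{p_0}>\lambda$ and $\beta W_{p_0}<m$. There are $\delta,\gamma>0$ such that for $a\ge a_0L$ and $r^{m/2}\le b\le\beta L$, the following holds with probability $1-O(r^\gamma+r^m/b^2)$. For every $\delta$-close inclusion $U\subseteq U'$ with $U'\subseteq M^\sigma$, the image of $H_*(U)\to H_*(U')$ contains $j$ independent classes in the kernel of $\operatorname{pr}_*$.*

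*Proof.* Write $h,h',t$ for the values at $p_0$. Choose $\alpha>0$ and $\zeta\in(0,1)$ with
$$t-\alpha>\lambda,\qquad\beta\big(W(t-\alpha,\lambda,h')+\zeta^2v_dR^d\big)<m.\tag{4}$$
We then take $\epsilon$ small in terms of $\alpha$ and $\zeta$, and finally $\delta,\eta$ small in terms of $\epsilon$.

Place the sites in a neighborhood of $p_0$ on which $f>\kappa$, $|h_p-h|\le\epsilon$ and $|h'_p-h'|\le\epsilon$. We may assume that $O$ is light. The first $j$ sites that show a given pattern are determined by $O$, which is independent of $I$. So they are likely regular. In the chart of such a site, Lemma 6 gives:
$$\text{every sample point in }B(0,R)\cap T_{h-2\epsilon}\text{ is a center of }U.\tag{5}$$

At each of these sites we will construct a cycle $\Gamma\subseteq U$ and a set $\Sigma$ disjoint from $U'$, both inside $B(0,R)$, such that $\Gamma$ is non-zero in the homology of $\mathbb R^d\setminus\Sigma$.

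This suffices. Each cycle bounds in its own ball $B(0,R)$. That ball lies in $M^\sigma$, so $\operatorname{pr}_*$ kills the cycle. The ball also avoids the sets $\Sigma$ of the other sites, so the $j$ cycles are independent in $H_*(U')$.

Put $\beta_0=m/(2v_dR^d)$.

*Case 1: $b\le\beta_0L$ (arches).* The pattern prescribes one outlier $x_\pm$ in each of the two balls of radius $\epsilon$ around
$$(h-3\epsilon)e_d\pm(1-\epsilon)e_1,$$
and no other outlier in $B(0,R)$. Then $\mu=\Theta(r^{-m}b^2e^{-bv_dR^d})$. This is $\Omega(b^2/r^m)$ if $b\le1$ and $\Omega(r^{-m/2})$ otherwise. So Lemma 10 gives the required probability.

Let $\Gamma$ be the quadrilateral with corners $x_+,x_-,x_-^\top,x_+^\top$. By (5), both $x_\pm$ are centers of $U$. They are at most $2$ apart, so their balls cover the top side. Their heights are at most $2-2\epsilon$, so the balls also cover the two vertical sides outside $T_{1-\epsilon}$. The rest of $\Gamma$ is covered by balls around inliers, by Lemma 6(1), and these inliers are centers by (1) and (5). Hence $\Gamma\subseteq U$.

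Let $\Sigma$ be the boundary sphere of the $(d-1)$-dimensional disk
$$\Delta=e_1^\perp\cap B(he_d,g+\alpha).$$
All points of $\Delta$ have height at least $t-\alpha>\lambda$. The distance from $\Sigma$ to $x_\pm$ is at least $\sqrt{1+(g+\alpha)^2}-5\epsilon>\lambda$. So for small $\delta$ and $r$, no sample point is within $\ell'$ of $\Sigma$.

The top side of $\Gamma$ crosses $\Delta$ once, within $5\epsilon$ of its midpoint, and the other sides avoid $\Delta$. Thus $\Gamma$ and $\Sigma$ have linking number one.

*Case 2: $\beta_0L\le b\le\beta L$ (cavities).* Put
$$z=(t-\alpha)e_d,\qquad D_0=B(z,\lambda+\epsilon)\cap T_{h'+2\epsilon}.$$
Partition the rest of $B(0,R)$ into cells $D_i$ of diameter at most $\epsilon$. Prescribe $j_0=0$, and $j_i=\lfloor(1-\zeta)b|D_i|\rfloor$ for $i\geq1$.

Stirling's formula and the inequality $\zeta+(1-\zeta)\log(1-\zeta)\le\zeta^2$ give
$$\log\mu\ge mL-b\big(|D_0|+\zeta^2v_dR^d\big)-O(\log L).$$
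By (4), this is at least a positive multiple of $L$ when $\epsilon$ is small. So it is likely that $j$ sites show the pattern. At such a site, every cell of positive volume other than $D_0$ contains an outlier. In particular, every point of the sphere $\partial B(z,\lambda+\epsilon)$ is within $\epsilon$ of an outlier.

Let $\Sigma=\{z\}$, and let $\Gamma$ be the boundary of the convex body
$$Q=B(z,\lambda+\epsilon)\cap T_{h-3\epsilon}.$$
Since $z$ is interior to $Q$, the cycle $\Gamma$ is non-zero in $H_{d-1}(\mathbb R^d\setminus\Sigma)$.

We show that $\Gamma\subseteq U$. A point $y\in\Gamma$ that is not on the sphere has height $h-3\epsilon$. The line through $y$ in direction $e_1$ then has distance at least $g+\alpha-3\epsilon$ from $z$. It cuts from $B(z,\lambda+\epsilon)$ a chord whose squared half-length is at most
$$(\lambda+\epsilon)^2-(g+\alpha-3\epsilon)^2\le(1-\epsilon)^2 .$$
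This holds for small $\epsilon$ because $\lambda^2-(g+\alpha)^2<1$. So every $y\in\Gamma$ is within $1-\epsilon$ of a point of the sphere of height at most $h-3\epsilon$. Hence $y$ is within $1$ of an outlier of height at most $h-2\epsilon$, which is a center of $U$ by (5).

It remains to show that $z\notin U'$. By (1) and (4), no inlier is within $\ell'$ of $z$. An outlier $x\in B(z,\ell')$ lies outside $D_0$, so its height exceeds $h'+2\epsilon$. If $\kappa'>0$, it is not a center of $U'$ by Lemma 6(3).

Suppose that $\kappa'=0$, so that $h'=2c\lambda$. We may assume $|2c\ell'-h'|\le\epsilon$. Then $x$ has no inlier neighbor at radius $\ell'r$, and its neighbors lie in cells contained in $B(x,h'+2\epsilon)$. Their number is at most
$$(1-\zeta)\,b\,v_d(h'+2\epsilon)^d<k_0:=(1-\zeta/2)\,b\,v_d(h')^d .$$
So it is enough to show that $U'\subseteq M^\sigma$ forces $k'>k_0$.

Return to ambient coordinates and fix $x_0\in(0,1)^d\setminus M^\sigma$. Such a point exists, since otherwise $M$ would be a retract of the cube, although $H_m(M)\ne0$. As $b\ge\beta_0L$, Chernoff's bound makes it likely that $B(x_0,\epsilon r)$ contains an outlier and that $B(x_0,(h'-2\epsilon)r)$ contains at least $k_0$ outliers. Then some outlier outside $M^\sigma$ has at least $k_0$ neighbors at radius $\ell'r$. It cannot be a center of $U'$, so $k'>k_0$. ∎

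*Proof of Theorem 1.* Item 1 is Lemma 7, applied with a number strictly between $f_{\min}$ and $\kappa$. For the other items, note that for every $\delta>0$ the inclusion is eventually $\delta$-close to $\theta$.

If $b^2/r^m\to0$, item 2 is Lemma 9. Under its other hypothesis, we apply Lemma 8, directly if $\beta=0$. If $\beta>0$, we first replace $\beta$ by a smaller finite number that still satisfies the hypothesis. This is possible because $W_p$ is continuous and positive on the compact set $\{p:t_p\ge\lambda\}$.

For item 3, apply Lemma 11 with a slightly larger $\beta$ and arbitrary $j$. Since $\kappa'>0$, the condition $U'\subseteq M^\sigma$ holds with high probability by Lemmas 5 and 6. ∎

Theorem 1 also describes the model of [10], where $f$ is uniform. Take $c=1$, $\lambda=1$ and
$$k=k'\sim \frac{n\,v_m}{\operatorname{Vol}(M)}(ur)^m$$
for a constant $u>0$. Then $h_p=\sqrt{4-u^2}$ for $u<2$. If $r^{m/2}\ll b\ll L$, recovery succeeds for $\sqrt3<u<2$ and fails for $u<\sqrt3$ and for $u>2$. These are the exact counterparts of the constants $\frac{91}{50}$ and $\frac{47}{24}$ in [10]. If $b\ll r^{m/2}$ or $b\gg L$, the window widens to $0<u<2$.

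## 5 Proof of Theorem 2

*Proof of Theorem 2.* **Small radii.** The projection is $C$-Lipschitz on $M^\sigma$ with $C=\tau/(\tau-\sigma)$ [8, Theorem 4.8(8)]. Let $r=r_0/A$ and choose $\Theta(r^{-m})$ disjoint balls $B(p_i,Cr)$ with $p_i\in M$.

Each sample point falls into $\operatorname{pr}^{-1}(B(p_i,Cr))$ with probability $O(r^m)$. For large $A$, this set is therefore empty with probability at least $n^{-1/2}$. These events are pairwise negatively correlated, since $1-x-y\le(1-x)(1-y)$. So the number of empty sets has variance at most its mean, and the mean tends to infinity.

With high probability, one of the sets is empty. Its point $p_i$ is missing from the projection of every $U_{k,r'}\subseteq M^\sigma$ with $r'\le r$. This proves item 1.

**Reduction to short intervals.** For $r\ge r_0/A$ and large $n$, we have $L\le\log n$ and hence $a\ge(r/r_0)^mL$. So the lower bounds on $a$ in Lemmas 7 and 11 hold with $a_0=A^{-m}$. Those in Lemmas 8 and 9 hold for $r\ge Ar_0$ if $A$ is large.

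We cover each range of radii by intervals $[r,(1+\delta)r]$, with $r$ running through a geometric progression in that range. The error terms $O(r^\gamma)$ then sum to $o(1)$. Moreover,
$$b^2/r^m=(r/r_-)^{2d-m}.$$
So the terms $b^2/r^m$ sum to $o(1)$ over $r\le r_-/\omega$, and their reciprocals sum to $o(1)$ over $r\ge\omega r_-$. It remains to check the other hypotheses of the lemmas.

We use triples $\theta=(\kappa,\kappa,1)$, for which $t_p=h_p$ and $W_p=V(h_p)$. For $\kappa>0$, integers $k$ with $|k/K-\kappa|\le\delta$ exist because $K\to\infty$. Note also that $b/L$ increases with $r$, and that at $r=\xi r_+$ it tends to $\xi^dm/V(2c)$ for fixed $\xi>0$.

**Good radii.** If $\rho<\rho_c$, choose $\kappa$ with $f_{\max}/\rho_c<\kappa<f_{\min}$. Then $h_p<1$ everywhere, and Lemma 8 with $\beta=0$ proves item 2.

For $r\le r_-/\omega$, use Lemma 9 with $\kappa=f_{\min}/2$.

For $r\ge(1+\varepsilon)r_+$, we eventually have $b\ge\beta L$ with $\beta=(1+\varepsilon/2)m/V(2c)$. As $\kappa\to0$, the heights $h_p$ tend to $2c$ uniformly. So for a small $\kappa>0$ we have $\beta V(h_p)>m$ everywhere, and Lemma 8 applies.

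**The blind band.** Let $\rho>\rho_c$ and $\omega r_-\le r\le(1-\varepsilon)r_+$. By item 1, we may assume $r\ge r_0/A$. Eventually, $r^{m/2}\le b\le\beta L$ with $\beta=(1-\varepsilon/2)m/V(2c)$.

Choose $\kappa_1$ with $f_{\min}<\kappa_1<f_{\max}/\rho_c$, and a point $p_0$ with $f(p_0)=f_{\max}$. Lemma 7 excludes all $k\ge\kappa_1K$. For every $\kappa\in[0,\kappa_1]$, we have
$$1<h_{p_0}\le2c,\qquad\beta V(h_{p_0})\le\beta V(2c)<m .$$
So Lemma 11 excludes all $k$ for which $k/K$ lies in some neighborhood of $\kappa$. Finitely many of these neighborhoods cover $[0,\kappa_1]$. We take for $\delta$ the smallest of the finitely many values provided by the two lemmas. Then every $k$ is excluded on $[r,(1+\delta)r]$. ∎

For surfaces in space, the band reaches down to the coverage scale. The finest usable radius then jumps at the critical ratio.

**Theorem 12.** *Let $m=2$, $d=3$, $c=1$ and $N=\Theta(n)$. Let $r^*$ be the infimum of the radii that are not blind. If $\rho<\frac43$, then $r^*=\Theta\big(\sqrt{\log n/n}\big)$ with high probability. If $\rho>\frac43$, then*
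$$r^*\Big/\Big(\frac{\log N}{\pi N}\Big)^{1/3}\longrightarrow1\quad\text{in probability.}$$

*Proof.* Here $\rho_c=\frac43$ and $V(2)=\frac{2\pi}3$, so $r_+=(\log N/(\pi N))^{1/3}$. The first claim follows from items 1 and 2 of Theorem 2.

For the second, note that $r_-=N^{-1/2}$. We can take $\omega=r_0/(Ar_-)=\Theta(\sqrt{\log n})$. Items 1 and 3 then show that all radii up to $(1-\varepsilon)r_+$ are blind, and that $(1+2\varepsilon)r_+$ is good. ∎

We also obtain the exact amount of persistence needed inside the band.

**Theorem 13.** *Let $r\to0$ and $a/L\to\infty$.*

1. *If $k/K\to\kappa\in(0,f_{\min})$, then $U_{k,r}\subseteq U_{k,5r/4}$ recovers $M$ with high probability.*
2. *Suppose that $\rho>\rho_c$, $b^2/r^m\to\infty$ and $b/L\to0$. Fix $\lambda\geq1$ and put*
$$H=2c\sqrt{1-\rho^{-2/m}},\qquad\Lambda=\tfrac12\big(H+H^{-1}\big).$$
*If $\lambda>\Lambda$, then with high probability some inclusion $U_{k,r}\subseteq U_{k',\lambda r}$ with $k\ge k'$ recovers $M$. If $\lambda<\Lambda$, then with high probability none does.*

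*Proof.* The condition $t_p<\lambda$ reads $h_p<\lambda+\sqrt{\lambda^2-1}$. The right side increases with $\lambda$ and equals $2$ at $\lambda=\frac54$. Since $h_p<2$ for $\kappa>0$, item 1 follows from Lemma 8 with $\beta=0$.

In item 2, we have $H>1$, and the right side equals $H$ at $\lambda=\Lambda$. Let $p_0$ maximize $f$. As $\kappa\to f_{\min}$, the largest height $h_{p_0}$ tends to $H$. So for $\lambda>\Lambda$, Lemma 8 applies with $\beta=0$ and $\kappa=\kappa'$ slightly below $f_{\min}$.

For $\lambda<\Lambda$, there is a $\kappa_1\in(f_{\min},f_{\max})$ such that $t_{p_0}>\lambda$ for all $\kappa\le\kappa_1$. Lemma 7 excludes $k\ge\kappa_1K$. Choose $\beta>0$ with $\beta v_d\lambda^d<m$. Then Lemma 11 applies at every point of the compact triangle $0\le\kappa'\le\kappa\le\kappa_1$, and finitely many applications exclude all other pairs $k\geq k'$. ∎

For $c=1$, we have $\Lambda\to\frac54$ as $\rho\to\infty$. So the constant in item 1 cannot be lowered.

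## 6 Discussion and outlook

**The choice of $c$.** Blaser et al. [5] observe that $c=1$ minimizes the product of their interleaving factors with the multicover bifiltration. Inference from a single complex favors a different choice. By Theorem 2, $c=\frac12$ is the largest value in $(0,1]$ at which no continuous positive density produces a blind band. For $c=1$, the critical ratio is only $2/\sqrt3\approx1.155$ for curves and $\frac43$ for surfaces, so mild non-uniformity suffices. Our proofs do not estimate the sample sizes at which the band becomes visible.

**Further work.** We have not treated the boundary cases, such as $\rho=\rho_c$ or $\kappa=f_{\min}$, where the curvature of $M$ and the behavior of $f$ near its extrema may matter. We also leave open the limiting probability of recovery within the two transition windows, and samples with far more outliers than inliers.

## References

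[1] R. Adler, O. Bobrowski, S. Weinberger. Crackle: the homology of noise. *Discrete Comput. Geom.* 52, 2014.

[2] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson, M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. *SoCG*, 2024.

[3] S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh, L. Wasserman. Minimax rates for homology inference. *AISTATS*, 2012.

[4] U. Bauer, M. Kerber, F. Roll, A. Rolle. A unified view on the functorial nerve theorem and its variations. *Expo. Math.* 41, 2023.

[5] N. Blaser, M. Brun, O. H. Gardaa, L. M. Salbu. Core bifiltration. *J. Appl. Comput. Topol.* 9, 2025.

[6] A. Blumberg, M. Lesnick. Stability of 2-parameter persistent homology. *Found. Comput. Math.* 24, 2024.

[7] O. Bobrowski, M. Kahle, P. Skraba. Maximally persistent cycles in random geometric complexes. *Ann. Appl. Probab.* 27, 2017.

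[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[9] M. Kahle. Random geometric complexes. *Discrete Comput. Geom.* 45, 2011.

[10] M. Kerber, B. Razanaparany. Topological inference for degree-Čech complexes. arXiv:2611.31505, 2026.

[11] H.-L. de Kergorlay, U. Tillmann, O. Vipond. Random Čech complexes on manifolds with boundary. *Random Structures Algorithms* 61, 2022.

[12] J. Kloke, G. Carlsson. Topological de-noising: strengthening the topological signal. arXiv:0910.5947, 2009.

[13] M. Lesnick, M. Wright. Interactive visualization of 2-D persistence modules. arXiv:1512.00180, 2015.

[14] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

[15] A. Rolle. The degree-Rips complexes of an annulus with outliers. *SoCG*, 2022.

## A Concentration of point counts

*Proof of Lemma 5.* Every ball of radius $Rr$ that meets the cube lies in one of $O(r^{-d})$ fixed balls of radius $2Rr$. The number of outliers in such a ball is binomial with mean $O(b)$. We have $b=O(ra)$, since $N=O(n)$ and $d>m$.

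A binomial variable with mean $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$. So the count exceeds $\eta a$ with probability at most $(O(r))^{\eta a}$. This is at most $r^{d+1}$ for small $r$, because $a\ge a_0L$. Hence $O$ is likely light.

For regularity, fix a small $\xi>0$. Consider the balls with midpoint in $\xi r\mathbb Z^d$ and radius in $\xi r\mathbb N$, together with the empty set. Each ball $B(x,u)$ in the definition of regularity lies between two members of this family whose midpoints and radii differ from $x$ and $u$ by $O(\xi)$ in the chart. The inner member may be empty if $u=O(\xi)$.

By (1) and the uniform continuity of $F_p$, both members have expected inlier counts within $\eta a/2$ of $aF_p(x,u)$, if $\xi$ and $r$ are small. These expectations are $O(a)$. By Bernstein's inequality, each count deviates from its expectation by more than $\eta a/2$ with probability at most $2e^{-\gamma a}$, for a constant $\gamma>0$.

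One point $p$ involves $O(1)$ members of the family, and all points together involve $O(r^{-m})$. The union bound gives both claims, with $a_1=(m+1)/\gamma$. ∎

*Proof of Lemma 10.* For small $r$, the balls of radius $Rr$ around the sites are disjoint subsets of the cube, each of volume $v=v_d(Rr)^d$. Put $J=\sum_ij_i=O(L)$. A given site shows the pattern with probability
$$q=\frac{N!}{(N-J)!}\,(1-v)^{N-J}\prod_i\frac{(r^d|D_i|)^{j_i}}{j_i!}.$$
Since $N=br^{-d}\ge r^{-1}$ and $b=O(L)$, the quantities $J^2/N$, $Jv$ and $Nv^2$ tend to zero with $r$. Hence $Sq=(1+o(1))\mu$.

The same multinomial formula applies to two sites. We have
$$\frac{N!}{(N-2J)!}\le\Big(\frac{N!}{(N-J)!}\Big)^2,\qquad 1-2v\le(1-v)^2 .$$
So two given sites both show the pattern with probability at most
$$q^2(1-v)^{-2J}=q^2\big(1+O(r^dL)\big).$$
The number of sites that show the pattern thus has variance at most $Sq+O(r^dL)(Sq)^2$. By Chebyshev's inequality, it is at least $Sq/2$ with probability $1-O(1/\mu+r^dL)$. This proves the claim if $Sq\ge2j$. Otherwise $\mu=O(1)$ and the claim is trivial. ∎

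## B Proof of the geometric lemma

*Proof of Lemma 4.* Every $y\in B(x,1)$ has $|y^\top|\le1$, so $y^\top$ is within $\epsilon$ of $Y$. Hence
$$B(x,1)\cap T_{1-\epsilon}\subseteq Y^1 .$$
The convex set on the left contains $o=x/2$, since $|o|\le1-\alpha$.

Let $y\in B(x,1)\cap B(z,1)$ with $z\in Y$, and put $y_u=y+u(o-y)$ for $u\in[0,1]$. Then $y_u\in B(x,1)$, and we must show that $y_u\in Y^1$. This is clear if $y\in T_{1-\epsilon}$, so assume $|y^\perp|>1-\epsilon$.

Since $|y^\perp|\le1+\epsilon$, the height of $y_u$ is at most $1+\epsilon-u\alpha$. This settles all $u\ge2\epsilon/\alpha$.

For smaller $u$, put $v=y-z$. Then $|v|\le1$ and $|v^\perp|\ge1-2\epsilon$, so $|v^\perp|^2\geq1-4\epsilon$ and $|v^\top|\le2\sqrt\epsilon$. Therefore
$$\langle v,o-y\rangle=-\langle v^\top,y^\top\rangle+\langle v^\perp,o-z^\perp\rangle-|v^\perp|^2\le2\sqrt\epsilon+(1-\alpha+\epsilon)-(1-4\epsilon)\le-\frac\alpha2 .$$
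As $|o-y|\le2$ and $u\le2\epsilon/\alpha\le\alpha/4$, it follows that
$$|y_u-z|^2\le1-\alpha u+4u^2\le1 .$$
So $y_u\in B(z,1)\subseteq Y^1$. ∎
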